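# The Price of Full Rank: Risk Exponents for Linear Graph-Relational Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Graph hypernetworks generate personalized models from a graph of client relations. In the linear analysis of Panacea (Lin et al., 2025), attacked clients send no gradients, and the resulting risk is proportional to a residual $r$ of the aggregation matrix. That analysis reaches $r=0$ only on singular graphs, whereas its expressiveness guarantee assumes full rank. In this work, we study how small $r$ can be at full rank. With $n$ clients, $L$ layers of mean aggregation and closed neighborhoods of size at most $B$, every set of $m$ attacked clients has $r\ge m(eB^{1+n/m})^{-L}$. We construct unweighted graphs that match this exponent. (1) If each client is attacked independently with a fixed probability $\alpha$, the least expected residual per client is $B^{-L(1+1/\alpha)+o(1)}$, for fixed $L$ as $B\to\infty$. (2) If degrees are unrestricted and $m\le n^{1/3}/\log n$, the least residual against the worst set of $m$ clients is $n^{-(1+o(1))Ln/m}$. For $m\le n/\log^5 n$, the same exponent is attained on all but a $1/n$ fraction of the sets.**

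***Index Terms*—Personalized federated learning, graph hypernetworks, erasures, anti-Hadamard matrices.**

## I. Introduction

Personalized federated learning trains one model per client while sharing information across the federation. In pFedHN [2], a hypernetwork maps each client's embedding to its model. Panacea [1] first averages the embeddings over a client relation graph. A client whose updates are lost can then be partly reconstructed from the others.

Lin et al. [1] support this design with two guarantees for the linear case. The first concerns expressiveness: if the aggregation matrix has full rank, the graph does not change the best achievable model. The second concerns robustness: when $m$ clients send no gradients, the risk is proportional to a residual $r\in[0,m]$, and pFedHN has $r=m$. Their example with $r=0$ is a clique, whose aggregation matrix has rank one. The example therefore gives up the first guarantee, which raises a question: *how robust can a client graph be while keeping full rank?*

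With arbitrary real weights, full rank imposes no positive lower bound, since a clique can be perturbed as slightly as we wish. Panacea's graph is unweighted, however, and a nonzero integer determinant has absolute value at least one. This gives a floor on the residual. Reaching the floor takes more than a nearly singular matrix. The near-dependencies among clients must be as precise as the determinant allows, and they must also involve whichever clients happen to be attacked.

In summary, this paper makes three contributions. First, we prove the floor $r\ge m(eB^{1+n/m})^{-L}$ for every full-rank graph and every attacked set (Theorem IV.1). Second, we match its exponent under independent attacks at every fixed ratio $\alpha\in(0,1)$ and fixed depth, as the degree bound grows (Theorem IV.2). Third, with unrestricted degrees, we match it on all attacked sets simultaneously when $m\le n^{1/3}/\log n$, and on almost all sets when $m\le n/\log^5n$ (Theorem IV.3).

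## II. Related Work

*Robust personalization:* The closest work is [1], which introduces the residual and characterizes when it equals $0$ or $m$. We know of no published quantitative bounds for it at full rank. Toso et al. [3] study actively malicious clients in federated representation learning, a different threat model.

*Coding against erasures:* Approximate gradient coding [4], [5] measures the distance from the all-ones vector to the span of the surviving columns of a matrix. Here the targets are the erased columns themselves. Numerically erasure-robust frames [6] stay well conditioned after rows are deleted. We need a property of this kind for the approximate null space of a graph.

*Nearly singular integer matrices:* The integrality argument in our lower bound is classical, and Lück [7] uses it to limit the number of small nonzero eigenvalues. Grabowski [8] constructs operators that come close to the known limits on spectral density near zero. Graham and Sloane [9] introduced anti-Hadamard matrices. Building on Håstad [10], Alon and Vũ [11] constructed invertible $0/1$ matrices whose inverses have entries of size $n^{(1/2-o(1))n}$. Such results control the size of singular values. We must also control where the singular vectors lie: Theorem IV.3 produces a graph whose inverse matrix enormously expands *every* $m$-sparse vector.

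*Borrowed tools:* Lemma IV.4 runs several copies of Håstad's recurrence on subsets [10] in parallel. Lemma III.2 is a stable form of Odlyzko's subspace argument [12]. The bidiagonal network in Theorem IV.2 is of the kind used in total positivity [13]. We also use the Sidon sets of Erdős and Turán [14].

## III. Proposed Framework

### A. Problem Formulation and Notations

The $n$ clients form a simple undirected graph with adjacency matrix $\mathbf A$. Let $M=\mathbf A+I$, and let $D$ be the diagonal matrix of its row sums, all of which are at most $B$. Mean aggregation over $L\ge1$ layers is $G=(MD^{-1})^L$. Its columns sum to one, as in [1, Property III.2]. The graph has *full rank* if $M$ is invertible.

For a set $S$ of attacked clients, let $G_S$ denote the corresponding columns. The *residual* of [1] is
$$r_L(S)=\|\Pi_SG_S\|_F^2,\qquad \Pi_S=I-G_{S^c}G_{S^c}^\dagger .$$

Put $P=D^{-1}M$. The matrix $\Pi_S$ projects onto the space of vectors $y$ for which $P^Ly$ is supported on $S$. At full rank this space has dimension $|S|$, and any orthonormal basis $(y_j)$ of it gives
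$$r_L(S)=\sum_{j=1}^{|S|}\|P^Ly_j\|^2. \tag{1}$$
Also $r_L(S)\le\|G\|_F^2\le n$. Unmarked norms are Euclidean or spectral, and logarithms are binary.

*Remark:* Our theorems concern $r_L$. To interpret it as a risk, let the true models be $W^*V^*G$, where $W^*\in\mathbb R^{d\times k}$ is known and $k\le d$. Let $W^*$, $V^*$ and the initialization $V_0$ have independent standard Gaussian entries. We use this model in place of the informal assumption $V^*G\simeq V^*$ of [1]. Training on $S^c$ gives $V_0+(V^*-V_0)(I-\Pi_S)$, whose expected risk is $\frac{2dk}{n}r_L(S)$, the formula of [1, Theorem III.3]. Given the unattacked models, each row of $V^*$ has covariance $\Pi_S$. Hence no estimator has less than half this risk.

### B. From Approximate Null Vectors to Robust Graphs

*Pipeline overview:* Both constructions produce an auxiliary graph on $n-1$ vertices with invertible adjacency matrix $Y$, together with a matrix $Z$ for which $YZ$ is very small. The client graph $\mathcal H(Y)$ is the complement of the auxiliary graph, plus one *apex* client adjacent to everyone. Let $\bar Z$ be $Z$ with the row $-\mathbf 1^\top Z$ appended for the apex.

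**Lemma III.1:** The graph $\mathcal H(Y)$ is connected and has full rank. Let $d_0$ be the least diagonal entry of $D$. Suppose that $\|YZ\|\le\epsilon$, and that $\|\bar Z^\top x\|\ge\eta\|x\|$ for all $x$ supported on $S$, where $\epsilon,\eta>0$. Then
$$r_L(S)\le |S|\,\frac n{d_0}\Big(\frac{\epsilon}{\eta d_0}\Big)^{2L}.$$

*Proof of Lemma III.1:* The apex makes the graph connected. We have
$$M=\begin{pmatrix}\mathbf 1\mathbf 1^\top-Y&\mathbf 1\\ \mathbf 1^\top&1\end{pmatrix},\qquad \det M=\det(-Y),\qquad M\bar Z=\begin{pmatrix}-YZ\\0\end{pmatrix}.$$
Thus every $x$ supported on $S$ satisfies
$$\eta\|x\|\le\|(M\bar Z)^\top M^{-1}x\|\le\epsilon\|M^{-1}x\|.$$
The symmetric matrix $\hat M=D^{-1/2}MD^{-1/2}$ therefore satisfies $\|\hat M^{-1}x\|\ge(d_0\eta/\epsilon)\|x\|$ for these $x$. Jensen's inequality in an eigenbasis gives $\|\hat M^{-L}x\|\ge(d_0\eta/\epsilon)^L\|x\|$.

Apply this to $x=D^{1/2}P^Ly_j=\hat M^LD^{1/2}y_j$. We obtain $\sqrt n\ge(d_0\eta/\epsilon)^L\sqrt{d_0}\,\|P^Ly_j\|$. Now use (1). □

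The next lemma supplies the constant $\eta$.

**Lemma III.2:** Let $\xi_1,\dots,\xi_p$ be independent, each uniform on a fixed translate of $\{0,\dots,H-1\}^\kappa$. Let $V\subseteq\mathbb R^\kappa$ be a fixed subspace with $p+\dim V\le m\le\kappa$. With probability at least $1-mH^{m-1-\kappa}$,
$$\operatorname{dist}\Big(\sum_i x_i\xi_i,\,V\Big)\ge\frac{\|x\|}{2\kappa}\qquad\text{for all }x\in\mathbb R^p .$$

*Proof of Lemma III.2:* Consider a subspace $V'$ of dimension $\rho<\kappa$. Choose $\rho$ coordinates that give a minor of largest absolute value in a basis matrix. By Cramer's rule, on $V'$ each remaining coordinate is a combination of the chosen ones with coefficients in $[-1,1]$. Each such relation is a functional of norm at most $\sqrt\kappa$.

Suppose that two grid points agree on the chosen coordinates and both have distance less than $1/(2\sqrt\kappa)$ from $V'$. Their other coordinates then differ by less than one, so the points are equal. Hence at most $H^\rho$ grid points are that close to $V'$.

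For each $i$, apply this to $V'=V+\operatorname{span}(\xi_j:j\ne i)$. Outside an event of the stated probability, the distance in the lemma is at least $\max_i|x_i|/(2\sqrt\kappa)$. □

## IV. Robustness Under Various Attacks

### A. A Floor for Every Attack

**Theorem IV.1:** On a full-rank graph, every set $S$ of size $m\ge1$ satisfies
$$r_L(S)\ge m\,(eB^{1+n/m})^{-L}.$$
Every random set with $\mathbb E|S|=\alpha n>0$ satisfies $\mathbb E\,r_L(S)\ge\alpha n\,(eB^{1+1/\alpha})^{-L}$.

*Proof of Theorem IV.1:* Let $\pi(X)$ be the product of the $m$ smallest singular values of an invertible matrix $X$. Since $1/\pi(X)=\|\wedge^mX^{-1}\|$, we have $\pi(XX')\ge\pi(X)\pi(X')$.

We know that $|\det M|\ge1$ and $\|M\|_F^2\le nB$. Applying the AM–GM inequality to the largest $n-m$ squared singular values gives
$$\pi(M)^2\ge\Big(\frac{nB}{n-m}\Big)^{-(n-m)}\ge e^{-m}B^{-(n-m)},$$
where an empty product is one. As $\pi(D^{-1})\ge B^{-m}$, it follows that $\pi(P^L)^2\ge(e^mB^{n+m})^{-L}$.

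The sum (1) is the trace of an $m\times m$ Gram matrix whose determinant is at least $\pi(P^L)^2$. A second use of AM–GM proves the first claim. The second follows from Jensen's inequality, because $x\mapsto xB^{-Ln/x}$, extended by $0$ at $0$, is convex. □

### B. Random Attacks at a Constant Ratio

**Theorem IV.2:** Fix $\alpha\in(0,1)$, $L\ge1$ and $\delta>0$. For every sufficiently large $B$, there is a connected full-rank graph on at most $B$ clients with the following property. Take any disjoint union of copies, with $n$ clients in total, and attack each client independently with probability $\alpha$. Then
$$\mathbb E\,r_L(S)\le n\,B^{-L(1+1/\alpha)+\delta}.$$

*Proof of Theorem IV.2:* Fix positive integers $a,b$ such that $t=a+b$ satisfies $a/t>\alpha$ and $L(1/\alpha-t/a)<\delta/2$. Implied constants may depend on these fixed parameters.

For large $\nu$, put $q=2^\nu-1$. Let $Q$ be the matrix indexed by the nonempty subsets of $[\nu]$, with
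$$Q_{\beta\beta'}=|\beta\cap\beta'|\bmod 2. \tag{2}$$
Since $QQ^\top=\frac{q+1}4(I+\mathbf 1\mathbf 1^\top)$, we have $\|Q^{-1}\|\le1/h$ for $h=\sqrt q/2$.

*Step 1: Approximate null vectors.* Let $\mathcal E=(\mathbb R^q)^{\otimes a}\otimes(\mathbb R^2)^{\otimes ab}$. For $j\in[a]$ and $i\in[b]$, let $Q_{ji}$ act by $Q$ on the $j$th copy of $\mathbb R^q$, and swap the two coordinates of the $(j,i)$th copy of $\mathbb R^2$. On $\mathcal E^t$, define
$$X_0=E_1\cdots E_a,\qquad E_j=I+\sum_{i=1}^b e_{j+i-1}e_{j+i}^\top\otimes Q_{ji}.$$
This matrix is unit upper triangular. Each block is a sum of distinct products that contain at most one $Q_{ji}$ for each $j$. Each product is a $0/1$ matrix. Distinct products swap different sets of binary coordinates, so their supports are disjoint. Thus $X_0$ is a $0/1$ matrix.

Applying $E_a,\dots,E_1$ in turn shows that $X_0$ maps
$$(u_{1,0},\dots,u_{a,0},u_{a,1},\dots,u_{a,b})\ \mapsto\ (u_{0,1},\dots,u_{0,b},u_{1,b},\dots,u_{a,b}),$$
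where $u_{j-1,i}=u_{j,i-1}+Q_{ji}u_{j,i}$.

Given $v\in\mathcal E^a$, set $u_{j,0}=v_j$ and $u_{0,i}=0$, and solve $u_{j,i}=Q_{ji}^{-1}(u_{j-1,i}-u_{j,i-1})$. Induction gives $\|u_{j,i}\|\le2^{i+j}h^{-i}\|v\|$. The map from $v$ to the resulting input vector is therefore a matrix
$$Z_0=\begin{pmatrix}I\\ Z_0'\end{pmatrix},\qquad \|Z_0'\|=O(1/h),\qquad \|X_0Z_0\|=O(h^{-b}). \tag{3}$$
After reversing the order of the $t$ blocks, $X_0^\top$ is a product of the same form. So (3) also holds for it in that order.

*Step 2: Spreading them.* Put $s=\lceil\log^2q\rceil$ and $\mathcal F=\mathcal E\otimes\mathbb R^{ts}\otimes\mathbb R^{ts}$. Let $X_1$ be the direct sum of $s$ copies of $X_0\otimes I\otimes I$. It acts on $ts$ copies of $\mathcal F$, which we list by their block number in $[t]$ first.

Let $\Omega$ and $\Omega'$ be block diagonal permutation matrices. On the $\lambda$th copy of $\mathcal F$, they cyclically shift the first and the second factor $\mathbb R^{ts}$, respectively, by $\lambda$. For an $as\times bs$ zero-one matrix $F$, chosen below, put
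$$U=\begin{pmatrix}I_{as}&0\\F^\top&I_{bs}\end{pmatrix}\otimes I_{\mathcal F}.$$
Let $U'$ be the same matrix with respect to the reversed block order. Define
$$X=U'^\top\Omega'X_1\Omega U,\qquad Y=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}.$$
A block of $X$ is a sum over pairs $(\lambda',\lambda)$ of $0/1$ matrices. Different pairs carry different shifts, so their supports are disjoint. Hence $Y$ is an invertible adjacency matrix.

Partition the vertices into *cells* of size $ts$, one for each side of $Y$ and each coordinate of $\mathcal F$. The matrices $\Omega,\Omega'$ are orthogonal and preserve each copy of $\mathcal F$. The matrices $U,U'$ and their inverses have norm $O(s)$. Transporting (3) through them, on both sides, gives a matrix $Z$ with
$$\|YZ\|=O(sh^{-b}),\qquad \|Z-Z^\circ\|=O(s/h). \tag{4}$$
Here $Z^{\circ\top}$ is block diagonal and equals $C=[\,I_{as}\ \ {-F}\,]$ on every cell, up to the order of the vertices.

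*Step 3: Choosing $F$.* Call a cell *good* if it has an unattacked vertex, and if $\|Cz\|\ge s^{-3}\|z\|$ for every vector $z$ on the cell that is constant on the unattacked vertices.

Take $F$ uniformly at random. Since $\alpha t<a$, with probability $1-e^{-\Omega(s)}$ a given cell has at most $as-\Omega(s)$ attacked vertices and at least one unattacked column of $-F$. Fix such an attack, and condition on all but one of the unattacked columns of $-F$.

The attacked columns of $-F$, together with the sum of all unattacked columns of $C$, are now independent and uniform on translates of $\{0,1\}^{as}$. Apply Lemma III.2 to them, with $V$ spanned by the attacked columns of $I_{as}$. With probability $1-e^{-\Omega(s)}$, their coefficients in $Cz$ always have norm $O(s)\|Cz\|$.

The matrix of these random vectors has norm $O(s^{3/2})$. The coefficients of the attacked identity columns therefore have norm $O(s^{5/2})\|Cz\|$. So $\|z\|=O(s^{5/2})\|Cz\|$, and the cell is good.

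By averaging, fix $F$ so that a cell is good with probability $1-e^{-\Omega(s)}$ over the attack alone. There are $q^{O(1)}$ cells, so all are good with probability $1-e^{-\Omega(\log^2q)}$.

*Step 4: The residual.* Suppose that all cells are good. Let $(x,c)$ be supported on $S$, where $c$ is the apex coordinate, and put $z=x-c\mathbf 1$. By (4),
$$\|\bar Z^\top(x,c)\|=\|Z^\top z\|\ge\big(s^{-3}-O(s/h)\big)\|z\|.$$
Every cell has an entry of $z$ equal to $-c$, so $\|(x,c)\|=O(\sqrt s)\|z\|$. We may thus take $\eta=s^{-4}$.

The graph $\mathcal H(Y)$ has $n_0=2^{ab+1}(ts)^3q^a+1$ clients. Each side of $Y$ becomes a clique, so $d_0\ge n_0/2$. Since $h^{-2b}=n_0^{-b/a+o(1)}$, Lemma III.1 gives
$$r_L(S)\le n_0\cdot n_0^{-L(2+b/a)+o(1)}=n_0\cdot n_0^{-L(1+t/a)+o(1)}.$$
The event that some cell is not good adds at most $n_0e^{-\Omega(\log^2q)}$ to the expectation.

Choose the largest $\nu$ with $n_0\le B$, so that $n_0=\Theta(B)$. Residuals add over components, which completes the proof. □

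### C. Attacks Chosen With Knowledge of the Graph

**Theorem IV.3:** For all sufficiently large $n$ and all $1\le m\le n/\log^5n$, there is a connected full-rank graph on $n$ clients such that
$$r_L(S)\le n^{-(1-o(1))Ln/m}\qquad\text{for all }L\ge1 \tag{5}$$
holds for all but a $1/n$ fraction of the sets $S$ of size $m$. If $m\le n^{1/3}/\log n$, the graph can be chosen so that (5) holds for **every** set of size $m$. The $o(1)$ term depends only on $n$.

Theorem IV.1 with $B=n$ shows that the exponent in (5) is optimal.

We call the row $z_v$ of $Z$ the *label* of the vertex $v$. Two operations preserve invertibility of $Y$.

- *Gate on a vertex set $\mathcal N$.* Add a *value* vertex $u$ and a *check* vertex $u'$. Join $u'$ to $u$ and to $\mathcal N$. Set $z_u=-\sum_{v\in\mathcal N}z_v$ and $z_{u'}=0$. This changes the sign of $\det Y$ and appends two zero rows to $YZ$.
- *Change of variables.* For invertible $K$, replace $(Y,Z)$ by $(K^\top YK,K^{-1}Z)$. This replaces $YZ$ by $K^\top YZ$. We must check each time that the new matrix is an adjacency matrix.

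We begin with a graph whose approximate null vectors have the required precision.

**Lemma IV.4:** Let $1\le\kappa\le2n/\log^5n$ and $n-O(n/\log n)\le n_1\le n$. There are an invertible adjacency matrix $Y_1$ on $n_1$ vertices and labels $Z_1\in\mathbb R^{n_1\times\kappa}$ with
$$\|Z_1\|\le n^{O(1)},\qquad\|Y_1Z_1\|\le n^{-(1-o(1))n/(2\kappa)}.$$
Moreover, there are $\kappa$ pairwise nonadjacent vertices, called *ports*, with labels $e_1,\dots,e_\kappa$.

*Proof of Lemma IV.4:* Choose $\nu$ with $n/\log n\le2^\nu<2n/\log n$, and put $q=2^\nu-1$. Let $T=\lfloor(n_1-4\kappa-2)/(2q)\rfloor=\Theta(\log n)$.

Use the $Tq$ indices $(\tau,\beta)$, where $\tau\in[T]$ and $\emptyset\ne\beta\subseteq[\nu]$. For a vector $x$ on these indices, put $y_{\tau,\beta}=\sum_{\beta'\supseteq\beta}x_{\tau,\beta'}$. The map $x\mapsto y$ and its inverse have entries in $\{0,\pm1\}$. By the binomial theorem, the matrix (2) satisfies
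$$(Qx_\tau)_\beta=\sum_{\emptyset\ne\beta'\subseteq\beta}(-2)^{|\beta'|-1}y_{\tau,\beta'}. \tag{6}$$

For each size at least $\nu/2-\nu^{2/3}$, split the sets of that size into ordered groups of $\kappa$, discarding fewer than $\kappa$ sets. The groups cover $(1-o(1))q$ sets. List them by nondecreasing set size.

The $i$th group, paired with $\tau$, forms *stage* $(i-1)T+\tau$. There are $\ell=(1-o(1))n/(2\kappa)$ stages. Indices in no stage are *idle*.

Define $X$ row by row. Row $(\tau,\beta)$ is the linear form $y_{\tau,\beta}$. If this index is the $j$th member of stage $p+1\ge2$, add the form $(Qx_{\tau^-})_{\beta^-}$, where $(\tau^-,\beta^-)$ is the $j$th member of stage $p$. Since $\tau^-\ne\tau$, the matrix $X$ has entries $0$ and $1$.

Write $Xx=\mathcal Ay$, listing idle indices first and then the stages. By (6), $\mathcal A$ is unit lower triangular, its idle rows are identity rows, and $\|\mathcal A\|\le n^2$. Put $\gamma=2^{\nu/2-\nu^{2/3}-2}=n^{1/2-o(1)}$. Its blocks between stages have two properties:

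- $\mathcal A_{p+1,p}$ is a multiple of $I$ by a scalar of absolute value at least $2\gamma$.
- Every other nonzero off-diagonal block $\mathcal A_{p+1,p'}$ has $p'\le p-T$. Indeed, a proper subset of $\beta^-$ is idle or belongs to an earlier group.

Suppose that $\mathcal Ay$ is supported on stage 1. Then $y$ vanishes on idle indices, and induction gives
$$\|y_{p+1}\|\ge2\gamma\|y_p\|-2n^2\gamma^{-T}\|y_p\|\ge\gamma\|y_p\|.$$
Hence $y_1\mapsto y_\ell$ is a linear bijection. We may prescribe $y_\ell$, and obtain $\|y_1\|\le\gamma^{1-\ell}\|y_\ell\|$ and $\|y\|\le2\|y_\ell\|$.

The same induction runs backward for $\mathcal A^\top$. Its equations on the stages involve no idle coordinates, so those can be solved for last. Thus we may prescribe $x'_1$ and obtain a vector $x'$, linear in $x_1'$, such that $\mathcal A^\top x'$ is supported on stage $\ell$ and
$$\|\mathcal A^\top x'\|\le\gamma^{1-\ell}\|x_1'\|,\qquad\|x'\|\le n^{O(1)}\|x'_1\|.$$

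Form the bipartite graph of $X$. Put $x$ on the column vertices and $x'$ on the row vertices, taking $x'_1=y_1/2$. At each row vertex $v$ of stage 1, attach a triangle whose two new vertices both carry $-x'_v$. Eliminating these new vertices leaves a matrix $\left(\begin{smallmatrix}*&X\\X^\top&0\end{smallmatrix}\right)$, so the adjacency matrix is invertible.

The sum over neighbors vanishes at all row vertices and new vertices. At the column vertices it is $X^\top x'$, of norm at most $n\gamma^{2-2\ell}\|y_\ell\|$.

Each entry of $y_\ell$ is a sum over a set of column vertices. Add a gate on each of these $\kappa$ sets, and let the value vertices be the ports. The choices $y_\ell=-e_1,\dots,-e_\kappa$ give the columns of $Z_1$. At least two vertices remain to reach $n_1$. Fill them with disjoint edges and at most one triangle, all labeled zero. □

The labels from Lemma IV.4 are highly degenerate. We now alter the graph so that any $m$ labels are well conditioned, while keeping the precision.

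*Proof of Theorem IV.3:* Put
$$\kappa=m+\lfloor m/\log n\rfloor,\qquad H=2^{\lceil3\log^2n\rceil}.$$
Then $H^{\kappa-m+1}\ge n^{3m}$. We write $\Gamma$ for any bound of the form $2^{O(\log^2n)}$. Let $g=m$ for the claim about every set, and $g=\lceil\log n\rceil$ for the other claim.

Start with $(Y_1,Z_1)$ from Lemma IV.4, where $n_1$ will be fixed in Step 2. Call its non-port vertices *interior*.

*Step 1: Randomizing the interior labels.* Put $J=2\log H+2\lceil\log n\rceil+3$. Using gates, create two value vertices with label $-(-2)^je_i$ for each $i\in[\kappa]$ and $0\le j<J$. Level $0$ uses gates on port $i$. Each later level uses gates on the two vertices of the preceding level.

Call these $w=2\kappa J$ value vertices $W_0$, and their checks $W'_0$. By expansion in base $-2$, every integer vector with entries of absolute value at most $2n^2H^2$ is the label sum of a subset of $W_0$.

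Let $x$ be the variables on the original $n_1$ vertices, and $\omega$ those on the ports. The quadratic form of the current graph is
$$\Phi_1(x)+2\sum_{u\in W_0}x_{u'}\rho_u,\qquad\Phi_1(x)=x^\top Y_1x,$$
where $\rho_u$ is $x_u$ plus the variables of the inputs to its gate. By induction on the level, $x_u-z_u\cdot\omega$ is a combination of the forms $\rho$ with coefficients at most $2^J$ in absolute value.

Give each interior vertex an independent uniform vector $f_v\in\{0,\dots,H-1\}^\kappa$. Let $F$ have these rows, and zero rows at the ports. The matrix $F^\top Y_1F$ has even diagonal, so
$$\Phi_1(x-F\omega)=\Phi_1(x)+2\sum_vx_v\,(c_v\cdot\omega)$$
for integer vectors $c_v$ with entries at most $2n^2H^2$ in absolute value. The sum includes the ports.

Join each $v$ to a subset of $W_0$ whose labels sum to $c_v$. The sum of the variables in this subset differs from $c_v\cdot\omega$ by a combination of the $\rho_u$. The new graph therefore has quadratic form
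$$\Phi_1(x-F\omega)+2\sum_{u\in W_0}\big(x_{u'}+\lambda_u(x)\big)\rho_u,$$
where the $\lambda_u$ are linear forms with coefficients bounded by $\Gamma$.

This is a change of variables with $\|K\|,\|K^{-1}\|\le\Gamma$. Each interior label becomes $z_v+f_v$. The labels of the ports and of $W_0$ do not change.

*Step 2: Adding spare vertices.* We use a Sidon set, meaning a set in which distinct ordered pairs of distinct elements have distinct differences. For a prime $p$, the set $\{2pi+(i^2\bmod p):0\le i<p\}$ has this property [14]. Multiplying by five gives a Sidon set $\Sigma$ of $4g+1$ nonnegative multiples of five, with $0\in\Sigma$ and $\max\Sigma=O(g^2)$. Put $R=2\max\Sigma+5$.

For $1\le\tau<R$, use gates on single vertices to create a negated copy $W_\tau$ of $W_{\tau-1}$, with checks $W'_\tau$. For $0\le\tau<R$, use gates on subsets of $W_\tau$ to create a block $C_\tau$ of $w$ *spare* vertices, with checks $C'_\tau$. Choose these subsets so that each spare $j$ has a fresh independent uniform label $f_j\in\{0,\dots,H-1\}^\kappa$.

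Steps 1 and 2 add $4Rw=O(g^2m\log^2n)$ vertices. This is $O(n/\log n)$ for both choices of $g$. Set $n_1=n-1-4Rw$.

The non-interior vertices lie in blocks of five types: $C$, $C'$, $W$, $W'$ and the port block. A block's *position* is its subscript, and the ports have position $0$. Number the vertices of each block starting from one. The construction has three properties:

- Every block is an independent set.
- Adjacent blocks have different types, and their positions differ by at most one.
- Interior vertices are adjacent only to each other and to blocks at position $0$.

Call the non-spare vertices in blocks *service* vertices. Their labels do not depend on the spare labels.

*Step 3: Randomizing the service labels.* Assign the set $\{0\}$ to type $C$. Split $\Sigma\setminus\{0\}$ into four sets of size $g$, one for each other type. If $u$ is vertex number $\iota$ of a block at position $\tau$, let
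$$\mathcal I(u)=\{\text{vertex }\iota\text{ of }C_{(\tau+\sigma)\bmod R}\ :\ \sigma\text{ is assigned to the type of }u\}.$$
Thus $\mathcal I(j)=\{j\}$ for a spare. Put $\mathcal I(u)=\emptyset$ for interior vertices and for the apex.

The Sidon property and $R>2\max\Sigma$ imply
$$|\mathcal I(u)\cap\mathcal I(u^*)|\le1\qquad(u\ne u^*). \tag{7}$$
Each spare belongs to $\mathcal I(u)$ for between $3g$ and $4g$ service vertices $u$.

Change variables using the matrix $K$ whose row $u$ is the indicator of $\{u\}\cup\mathcal I(u)$. Since $(K-I)^2=0$, it is invertible, and each service label becomes
$$z_u-\sum_{j\in\mathcal I(u)}f_j. \tag{8}$$
All other labels are unchanged.

We check that $K^\top YK$ is an adjacency matrix. Its $(v,v')$ entry counts the ordered edges $(u,u')$ with $v\in\{u\}\cup\mathcal I(u)$ and $v'\in\{u'\}\cup\mathcal I(u')$.

- If neither vertex is spare, the entry is unchanged.
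- If only $v$ is spare, then $u'=v'$, and $u$ is a neighbor of $v'$ with $v\in\mathcal I(u)$. Two candidates have positions with $|\tau-\tau^*|\le2$ and $\tau+\sigma\equiv\tau^*+\sigma^*\pmod R$. By the size of $R$, this is an equality of integers. Reducing modulo five gives $\tau=\tau^*$, and hence $\sigma=\sigma^*$. The candidates have the same type, position and number, so they coincide.
- If both are spare, their positions differ by $(\tau-\tau')+(\sigma-\sigma')$ modulo $R$, where $|\tau-\tau'|\le1$ and $\sigma\ne\sigma'$. This integer is nonzero and has absolute value less than $R/2$, so the diagonal is zero. It also determines $\sigma-\sigma'$, and hence $\sigma$ and $\sigma'$. These determine $u$ and $u'$, so the entry is at most one.

We now have an invertible adjacency matrix $Y$ on $n-1$ vertices. For every outcome of the random labels,
$$\|\bar Z\|\le\Gamma,\qquad\|YZ\|\le\Gamma\,n^{-(1-o(1))n/(2m)}. \tag{9}$$

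*Step 4: Conditioning on an attacked set.* Call a set $S$ of size $m$ *separated* if each service vertex $u\in S$ has a *private* spare. This means a member of $\mathcal I(u)$ that lies in no $\mathcal I(u^*)$ with $u^*\in S\setminus\{u\}$. The definition does not depend on the random labels.

If $g=m$, every set is separated, by (7).

Suppose instead that $g=\lceil\log n\rceil$, and choose $S$ uniformly. If $u$ has no private spare, then for each $j\in\mathcal I(u)$ the set $S$ contains some $u_j\ne u$ with $j\in\mathcal I(u_j)$. There are at most $4g$ choices for each $u_j$, and these vertices are distinct by (7). So $S$ fails to be separated with probability at most $n(4gm/n)^g\le1/n$.

Fix a separated set $S$. Let $Z'$ consist of its interior rows in $\bar Z$, and $Z''$ of its other rows. By Lemma III.2, except with probability $mn^{-3m}$,
$$\|Z'^\top x'\|\ge\|x'\|/(2\kappa)\qquad\text{for all }x'. \tag{10}$$

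Select one spare for each row of $Z''$. A spare selects itself, and a service vertex selects a private spare. The apex, if attacked, selects a spare outside $\bigcup_{u\in S}\mathcal I(u)$, which exists because $Rw>mg$.

Condition on all random vectors except the selected labels, which form a matrix $F_S$. By (8), we have $Z''=\Xi F_S+\Psi$, where $\Psi$ is fixed and $\Xi$ is a square integer matrix with entries of absolute value at most $4g$.

Order the rows as spares, service vertices, apex. Then $\Xi$ is block lower triangular. Its diagonal blocks are $I$, $-I$ and a scalar at least $3g-1$, the last because the apex label is minus the sum of all other labels. There are at most three blocks, so $\|\Xi^{-1}\|\le n^{O(1)}$.

Apply Lemma III.2 to the rows of $F_S+\Xi^{-1}\Psi$, with $V$ the row space of $Z'$. Except with probability $mn^{-3m}$,
$$\|Z'^\top x'+Z''^\top x''\|\ge n^{-O(1)}\|x''\|\qquad\text{for all }x',x''.$$
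By (9) and (10), we also have $\|x'\|\le2\kappa\big(\|Z'^\top x'+Z''^\top x''\|+\Gamma\|x''\|\big)$. Together these give the hypothesis of Lemma III.1 with $\eta=1/\Gamma$.

A union bound over at most $n^m$ sets has total failure probability at most $2mn^{-2m}<1$. So one outcome works for all separated sets. For that outcome, Lemma III.1 and (9) give
$$r_L(S)\le n^2\big(\Gamma\,n^{-(1-o(1))n/(2m)}\big)^{2L}.$$
Since $n/m\ge\log^5n$, the factors $n^2$ and $\Gamma^{2L}$ are absorbed by the $o(1)$ term, uniformly in $m$ and $L$. This proves (5). □

### D. Results and Discussion

The theorems have three consequences.

❶ Full rank turns exponential protection into polynomial protection. Under independent attacks, disjoint cliques of size $B$ have expected residual $\alpha^B/B$ per client. The best full-rank graphs have $B^{-L(1+1/\alpha)+o(1)}$. At the depth $L=3$ and the 20% hold-out ratio used in [1], this is $B^{-18+o(1)}$.

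❷ With unrestricted degrees and $m\le n^{1/3}/\log n$, knowing the graph gives the attacker no advantage in the leading exponent. The best graph against all sets matches the best graph designed for one known set. For a single attacked client, the optimum is $n^{-(1+o(1))Ln}$.

❸ By (1), $r_L(S)\ge|S|\,\sigma_{\min}(G)^2$. Every graph near the floor is therefore ill conditioned. It can represent every choice of client embeddings, but some choices require very large inputs.

*Limitations:* Our results concern the noiseless linear model with a known hypernetwork and attacked clients that send no gradients. They do not cover active poisoning. The graphs are designed to locate the optimum, and the $o(1)$ terms decay slowly. We do not determine the worst-case exponent for $m>n^{1/3}/\log n$. For random attacks, the range $n/\log^5n<m=o(n)$ is not covered by our constructions.

## V. Concluding Remarks

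We quantified the tension between the two linear guarantees of Panacea. At full rank, the determinant imposes a floor on the residual of every attack. Unweighted graphs attain the exponent of this floor under independent attacks at any fixed ratio, and under every attack on $m\le n^{1/3}/\log n$ clients. It remains open whether one full-rank graph can attain it against every attack on a small constant fraction of the federation.
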